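\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\ADE}{ADE}
\DeclareMathOperator{\AIE}{AIE}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Separating spillovers from unobserved confounding\\ under asymptotic homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
A homophilous network can stand in for unobserved confounders, but it also carries spillovers. This paper determines when the two can be separated in one cross-section. Confounders lie in a cube of dimension $d\ge2$, and the link function is unknown with finite range. Treatments are independent given the confounders, with an $\alpha$-H\"older propensity score, $\alpha\le2$. Outcomes are bounded, and interference has unknown form and decays with latent distance; the case $\alpha>1$ also requires a symmetry condition and a minimal rate of decay. If degrees do not vanish, the average spillover effect in the sample is uniformly consistently estimable if and only if the mean degree diverges and is $o(n^{\alpha/(\alpha+d)})$. At bounded and everywhere supercritical degree, it is estimable on the giant component but not on the components of any fixed finite shape. On the giant component, an estimator that uses only outcomes, treatments and graph distances attains, up to logarithms, the minimax rates that would apply if the confounders were observed.
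\end{abstract}

\section{Introduction}

A person's outcome is often correlated with the treatments of her friends. The treatments may affect her, or she may share with her friends unobserved traits that drive both take-up and outcomes. Only the first explanation implies that a program benefits people it does not reach. \citet{shalizi} showed that observational data cannot distinguish the two without further restrictions. \medskip

\citet{starck} proposed such a restriction for a different purpose. Under his \emph{asymptotic homophily}, friends become more alike as the pool of potential friends grows, so that they can serve as controls for unobserved confounders even when everyone has only a few of them. His main results assume that no one is affected by another person's treatment. That assumption is hard to defend when the controls are friends. He discusses direct effects in a linear model of peer effects, and leaves open general interference, the separation of direct from spillover effects, and the associated inference. \medskip

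This paper addresses these three questions for a finite-range version of his network model, with confounders in $[0,1]^d$, $d\ge2$. The researcher sees one network, the treatments and the outcomes. Given the confounders, treatments are independent, with a propensity score of smoothness $\alpha\le2$. Outcomes are bounded and may depend on all treatments, provided that influence decays with latent distance. No exposure mapping or outcome equation is specified. When $\alpha>1$, I also require a minimal rate of decay and that outcomes favor no direction in the latent space. \medskip

The first result locates the networks in which spillovers and homophily can be separated. Provided that degrees do not vanish, the average spillover effect in the sample is uniformly consistently estimable exactly when
\[
1\ \ll\ \text{mean degree}\ \ll\ n^{\alpha/(\alpha+d)} .
\]
At bounded degree the answer depends on who is averaged over. If the network is everywhere above the percolation threshold, the effect is estimable on the giant component. On components of any fixed finite shape it is not, although there are of order $n$ of them. \medskip

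The second result gives the minimax rates for direct and spillover effects on the giant component, up to logarithms. The lower bounds hold even when the confounders are observed. Over this class of models, a network with a bounded number of links per person is therefore as good as the confounders themselves, up to logarithms. \medskip

The third result concerns bounded degree and exponentially decaying interference, which covers contractive models of social interactions. With $\alpha=2$, both effects are estimable at nearly the root-$n$ rate when $d\le4$, and I give conservative confidence intervals when $d\le3$. When $d\ge5$, no estimator improves on $n^{-2/d}$, even if the propensity score is a known linear function. \medskip

The estimator rests on a separation of scales. A member of the giant component can reach people who are too far away in the graph to influence her much, but who still resemble her. Their treatments reveal her propensity score. A member of a small component can reach no such people. The main technical difficulty is that these comparison groups are irregular random sets, and outcomes depend on the same links that define them. I show that graph distances are stable under random deletion of individuals. A reflection of the latent space then removes the leading bias.

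\paragraph{Related literature}

The network model and the use of higher-order friends as comparison groups are due to \citet{starck}. \citet{auerbach} controls for unobservables with a dense network. \citet{johnsson}, \citet{mcfowland} and \citet{hayes} estimate linear peer effects after adjusting for latent traits, in settings where the network is informative enough to recover the required controls. \citet{egami} use negative controls, which may be supplied by distant nodes, under confounding-bridge conditions. \citet{clark} gives nonparametric sensitivity bounds. The results below need neither a linear outcome equation nor growing degrees. \medskip

The estimands are those of \citet{savje} and \citet{hu}, and my estimator is a feasible, truncated version of the weighting estimator in the latter paper. Decaying interference is studied in experiments by \citet{leung} and \citet{faridani}, and under selection on observables by \citet{loupos}. With observed locations, \citet{papadogeorgou} and \citet{khot} combine local interference with unmeasured confounding, and the idea of separating confounding from treatment variation by scale appears in \citet{paciorek}. I am not aware of earlier work that gives the degree thresholds or the rates below for latent locations. \medskip

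The geometric lemma adapts the renormalization of \citet{antal}, starting from a law of large numbers of \citet{kupper}. The lower bounds quantify the argument of \citet{shalizi}, in part through random bumps as in \citet{robins}.

\section{Separating spillovers from unobserved confounding}

\subsection{Notation and baseline assumptions}

Individuals $i=1,\dots,n$ have confounders $X_i\in\mathcal X=[0,1]^d$, $d\ge2$. These are i.i.d.\ with a Lipschitz density $f\ge\underline f>0$, and none of their coordinates is observed. Individual $i$ has a potential outcome $Y_i(t)$ for every $t\in\{0,1\}^n$. The data are an adjacency matrix $W$, the treatments $T$, and the outcomes $Y_i=Y_i(T)$. The $\sigma$-field $\F$ is generated by the confounders, all potential outcomes, and the link and outcome shocks introduced below. \medskip

The letters $c,C$ denote positive constants, and $L\ge1$ is fixed. I write $A\lesssim B$ if $A\le(\ln n)^CB$ for all large $n$, uniformly over the models considered. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-b})$ for every $b$.

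\begin{assumption}[Selection]\label{a:sel}\ \\
a) $T_i=\one\{V_i\le p(X_i)\}$, where the $V_i$ are i.i.d.\ uniform and independent of $\F$.\\
b) $\underline p\le p\le1-\underline p$ for a fixed $\underline p\in(0,1/4]$.\\
c) Either $0<\alpha\le1$ and $|p(x)-p(y)|\le L\|x-y\|^\alpha$, or $1<\alpha\le2$, $\|\nabla p\|\le L$ and $\|\nabla p(x)-\nabla p(y)\|\le L\|x-y\|^{\alpha-1}$.
\end{assumption}

Selection on unobservables is allowed. Peer effects in take-up are not.

\subsection{Network formation}

\begin{assumption}[Asymptotic homophily]\label{a:net}
Links are given by
\[
W_{ij}=\one\{\eta_{ij}\le g(s_n\|X_i-X_j\|)\},
\]
where the $\eta_{ij}=\eta_{ji}$ are i.i.d.\ uniform and independent of the confounders. The norm is Euclidean. The function $g$ takes values in $[0,1]$, is nonincreasing, is positive on $[0,1)$ and vanishes on $(1,\infty)$. Moreover $s_n\to\infty$, and $\lambda_n=ns_n^{-d}$ is bounded away from zero.
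\end{assumption}

The mean degree is of order $\lambda_n$, and friends are within distance $h=1/s_n$ of each other. Write $\dist(i,j)$ for graph distance and $\G$ for the largest component. \medskip

Locally, the network resembles the random connection model, in which points of a Poisson process of intensity $\lambda$ on $\mathbb R^d$ are linked with probability $g(\|x-y\|)$. Let $\vartheta(\lambda)$ be the probability that a point added at the origin has an infinite component, and let $\lambda_c=\inf\{\lambda:\vartheta(\lambda)>0\}\in(0,\infty)$. I call the network \emph{supercritical} if $\liminf\lambda_n\underline f>\lambda_c$. This is essentially the giant-component condition of \citet{starck}.

\subsection{Interference}

\subsubsection{The interference framework}

Fix $\gamma\in(0,\infty]$. Let $a(u)=L(1+u)^{-d-\gamma}$ if $\gamma<\infty$, and $a(u)=Le^{-u/L}$ if $\gamma=\infty$. For $j\ne i$, put
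\[
a_{ij}=\lambda_n^{-1}a(s_n\|X_i-X_j\|).
\]

\begin{assumption}[Decay]\label{a:dec}
For all $i$ and $t$, $|Y_i(t)|\le1$. For $j\ne i$, switching $t_j$ changes $Y_i(t)$ by at most $a_{ij}$.
\end{assumption}

The factor $\lambda_n^{-1}$ keeps the expected total influence on a person bounded. Potential outcomes may depend on the whole network and on everyone's confounders, and interference need not follow the recorded links. Nothing more is assumed when $\alpha\le1$. To benefit from a smoother propensity score, I use one further condition.

\begin{assumption}[No preferred direction; imposed only if $\alpha>1$]\label{a:sym}
The decay exponent satisfies $\gamma\ge\alpha(\alpha-1)$. There are i.i.d.\ shocks $(\varepsilon_{jk})_{j\le k}$, independent of $(X,\eta,V)$, and for each $i$ and each set $A\ni i$ of individuals there is a function $F_i(A)\in[-1,1]$ of $(X_j,T_j)_{j\in A}$ and $(\eta_{jk},\varepsilon_{jk})_{j,k\in A}$, such that\\
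a) $F_i(A)$ is unchanged when every $X_j$ is replaced by $2X_i-X_j$;\\
b) $|F_i(A)-F_i(A\setminus\{j\})|\le a_{ij}$ for $j\ne i$;\\
c) $\E|Y_i-F_i(\{1,\dots,n\})|\le Lh^{\alpha-1}$.
\end{assumption}

Part a) holds if $F_i$ depends on the positions of others only through links and distances. Its dependence on $X_i$ need not even be continuous. Appendix B verifies Assumptions \ref{a:dec} and \ref{a:sym} for nonlinear social interactions at bounded degree. \medskip

Fix $f$, $g$ and $(s_n)$ as in Assumption \ref{a:net}. Let $\mathcal P_n$ be the class of all propensity scores and outcome models that satisfy Assumptions \ref{a:sel}, \ref{a:dec} and \ref{a:sym} with given $\alpha,\gamma,L,\underline p$. The effect of $j$'s treatment on $i$ is
\[
\tau_{ij}=\E[Y_i(t_j=1,T_{-j})-Y_i(t_j=0,T_{-j})\mid\F].
\]
For a set $A$ of individuals, the average direct and indirect (spillover) effects are
\[
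\ADE(A)=\frac1{|A|}\sum_{i\in A}\tau_{ii},\qquad
\AIE(A)=\frac1{|A|}\sum_{i,j\in A,\ i\ne j}\tau_{ij}.
\]
Their sum is the derivative of the mean outcome in $A$ with respect to a common increase in the treatment probabilities in $A$ \citep{hu}. It therefore includes the social multiplier.

\subsubsection{Comparison groups}

The following lemma allows graph distance to replace latent distance on the giant component. Put $\ell=(\ln n)^5$.

\begin{lemma}\label{l:geo}
Suppose that the network is supercritical and $\lambda_n\le\sqrt n$. There is $K=K(d)$ such that the following hold with overwhelming probability, uniformly over sample sizes between $n-n/\ln n$ and $n$, with $s_n$ unchanged.\\
a) Every ball of radius $h$ contains at most $\lambda_n(\ln n)^2$ individuals.\\
b) An individual is in $\G$ if and only if her component reaches distance $\ell h$ from her. Every other component has at most $(\ln n)^K$ members.\\
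c) For $\ell\le u\le s_n$, every ball of radius $uh$ centered in $\mathcal X$ contains at least $\lambda_nu^d(\ln n)^{-K}$ members of $\G$.\\
d) For $i,j\in\G$, $\ s_n\|X_i-X_j\|\le\dist(i,j)\le(\ln n)^K(1+s_n\|X_i-X_j\|)$.\\
In addition, for fixed $\lambda'\in(\lambda_c,\liminf\lambda_n\underline f)$ and uniformly over $\varphi:\mathcal X\to[0,1]$,
\begin{equation}\label{e:mass}
\E[\varphi(X_i)\one\{i\in\G\}]\ge\vartheta(\lambda')\,\E\varphi(X_i)-o(1).
\end{equation}
If $\lambda_n\ge(\ln n)^3$, the network is connected with overwhelming probability, even when $\lambda_n>\sqrt n$.
\end{lemma}

For a radius $m$, define an exposure group and a comparison group,
\[
\mathcal B_i^m=\{j:1\le\dist(i,j)\le m\},\qquad
\mathcal C_i^m=\{j:m<\dist(i,j)\le2m\}.
\]
The comparison group supplies inverse propensity weights,
\[
\hat w_{it}^m=\frac{1+|\mathcal C_i^m|}{1+|\{l\in\mathcal C_i^m:T_l=t\}|},\qquad t=0,1.
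\]
Take $\mathcal A_i^m=\{i\}$ to estimate $\theta=\ADE(\G)$, and $\mathcal A_i^m=\mathcal B_i^m$ to estimate $\theta=\AIE(\G)$. Given an integer $M$, the estimator is
\begin{equation}\label{e:est}
\hat\theta=\frac1{|\G|}\sum_{i\in\G}Y_iZ_i,\qquad
Z_i=\frac1M\sum_{m=M+1}^{2M}\ \sum_{j\in\mathcal A_i^m}\bigl[T_j\hat w_{i1}^m-(1-T_j)\hat w_{i0}^m\bigr].
\end{equation}
Averaging over $m$ makes the estimator insensitive to small changes in graph distances. It uses neither $f$, nor $g$, nor estimates of the $X_i$.

\subsubsection{Minimax rates}

Define
\[
e_n=\max\Bigl\{\frac{\lambda_n}{\sqrt n},\ (\lambda_nh^\alpha)^{\frac{\gamma+d}{\gamma+d+\alpha}}\Bigr\},\qquad
R_n=\begin{cases}e_n/\lambda_n&\text{if }\theta=\ADE(\G),\\[2pt] e_n^{\gamma/(\gamma+d)}&\text{if }\theta=\AIE(\G).\end{cases}
\]
Exponents are read as limits when $\gamma=\infty$. Note that $\lambda_nh^\alpha\le1$ if and only if $\lambda_n\le n^{\alpha/(\alpha+d)}$, in which case $\lambda_n\le\sqrt n$ and $e_n\le1$.

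\begin{theorem}[Minimax rates]\label{t:main}
Suppose that the network is supercritical.\\
a) If $\lambda_n\le n^{\alpha/(\alpha+d)}$ and $M=\lceil e_n^{-1/(\gamma+d)}(\ln n)^{K+6}\rceil$, then
\[
\sup_{\mathcal P_n}\E|\hat\theta-\theta|\lesssim R_n .
\]
b) If $\lambda_n\le n^{\alpha/(\alpha+d)}$, then for large $n$ every estimator $\tilde\theta$, even one that uses $X_1,\dots,X_n$, $f$ and $g$, satisfies
\[
\sup_{\mathcal P_n}\E|\tilde\theta-\theta|\ge cR_n .
\]
c) If $\lambda_n>n^{\alpha/(\alpha+d)}$, then for large $n$ every such estimator satisfies $\sup_{\mathcal P_n}\E|\tilde\theta-\AIE(\G)|\ge c$.
\end{theorem}

At bounded degree, the rate for the spillover effect is
\[
n^{-\frac{\gamma}{2(\gamma+d)}}+n^{-\frac{\alpha\gamma}{d(\gamma+d+\alpha)}} .
\]
The proof shows that the first term is unavoidable even in an experiment with $p\equiv1/2$. The second is the cost of confounding. It is no larger than the first exactly when $\alpha\ge d(\gamma+d)/(2\gamma+d)$. In that range, observational data match the rate of the experiment up to logarithms. \medskip

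The exponents have a simple source. At latent distance $rh$, one person's influence on another is at most $a(r)/\lambda_n$, while their propensity scores can differ by $(rh)^\alpha$. Beyond the distance at which these two quantities cross, homophily can imitate interference exactly. In the regime of part c), they have already crossed among direct friends.

\begin{remark}
The lower bounds in Theorem \ref{t:main} use interference between people who are close in the latent space but need not be connected. If interference is known to follow the recorded links, part a) still applies, but I do not claim parts b) and c) for that smaller class. Theorems \ref{t:fin} and \ref{t:floor} below use only interference along recorded links.
\end{remark}

\subsubsection{Inference}

Let $\mathcal N_u(i)=\{k:\dist(i,k)\le u\}$. With overlap weights similar to those of \citet{kojevnikov}, define
\begin{gather*}
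\hat V=\frac1{|\G|^2}\sum_{i,j\in\G}\Omega_{ij}(Y_iZ_i-\hat\theta)(Y_jZ_j-\hat\theta),\\
\Omega_{ij}=\frac1J\sum_{u=1}^J\frac{|\mathcal N_u(i)\cap\mathcal N_u(j)|}{\sqrt{|\mathcal N_u(i)||\mathcal N_u(j)|}} .
\end{gather*}

\begin{theorem}[Confidence intervals]\label{t:ci}
Suppose that the network is supercritical, $\lambda_n$ is bounded, $\gamma=\infty$ and $\alpha>d/2$. Take $M$ as in Theorem \ref{t:main} and $J=\lceil(\ln n)^{K'}\rceil$, with $K'$ a large enough constant. Then $\hat V\lesssim1/n$ with overwhelming probability, and for either effect and every $z>0$,
\[
\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\Prob\Bigl[|\hat\theta-\theta|\le z\sqrt{\hat V+1/n}\Bigr]\ge2\Phi(z)-1 .
\]
If $\sigma_n^2=\V[\hat\theta\mid\F]\ge1/(n\ln n)$ with probability tending to one, then $(\hat\theta-\theta)/\sigma_n\overset d\to N(0,1)$.
\end{theorem}

The interval can be conservative by a logarithmic factor. I have not optimized the powers of $\ln n$ or studied finite-sample performance.

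\subsubsection{What the network cannot reveal}

Let $H$ be a finite connected graph with at least two vertices that occurs as a component of the random connection model with positive probability. A single edge is an example. Let $A_H$ be the set of individuals whose component is isomorphic to $H$.

\begin{theorem}[Finite components]\label{t:fin}
Suppose that $\lambda_n\to\lambda\in(0,\infty)$, supercritical or not, and let $p(x)=1/4+x_1/2$. For every $\epsilon>0$ there are $c>0$ and two sequences of models in $\mathcal P_n$ with this propensity score such that\\
a) in the first, no treatment affects any outcome;\\
b) in the second, $\AIE(A_H)\ge c$ and $\AIE(\{1,\dots,n\})\ge c$ with probability tending to one;\\
c) the two laws of $(W,T,Y)$ are within $\epsilon$ in total variation for large $n$.
\end{theorem}

At bounded degree, therefore, no better estimator can extend Theorem \ref{t:main} a) from the giant component to the whole sample. Combining the two theorems gives the range of degrees stated in the introduction.

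\begin{corollary}\label{c:iff}
Under Assumption \ref{a:net}, $\inf_{\tilde\theta}\sup_{\mathcal P_n}\E|\tilde\theta(W,T,Y)-\AIE(\{1,\dots,n\})|\to0$ if and only if $\lambda_n\to\infty$ and $\lambda_n=o(n^{\alpha/(\alpha+d)})$.
\end{corollary}

With bounded degree, $\gamma=\infty$ and $\alpha=2$, Theorem \ref{t:main} gives the rate $n^{-1/2}+n^{-2/d}$ for both effects, up to logarithms. The last result shows that further smoothness of $p$ cannot remove the second term.

\begin{theorem}[A limit on the gains from smoothness]\label{t:floor}
Suppose that the network is supercritical and $\lambda_n$ is bounded. Consider the models in $\mathcal P_n$ in which $p(x)=1/4+x_1/2$ and each outcome responds only to the treatments of the individual and her direct friends. For either effect on $\G$ and large $n$, every estimator based on $(W,T,Y)$ has mean absolute error at least $cn^{-2/d}$ in one of these models.
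\end{theorem}

\section*{Appendix A: Proofs}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

The estimands and the statistics built from \eqref{e:est} are bounded by a power of $n$. The complement of an event of overwhelming probability thus contributes $O(n^{-b})$ to their moments for every $b$, and I omit such terms. The Efron--Stein inequality is used in the form $\V[S]\le\sum_l\E(S-S_l)^2$, where $S$ is a function of independent inputs and $S_l$ is any function that does not depend on the $l$-th input.

\subsection{Lemma \ref{l:geo}}

A subset of $\mathbb Z^d$ is $*$-connected if it is connected when diagonal steps are allowed. Two known results are used.
\begin{itemize}
\item[(Q1)] In the random connection model with $\lambda'>\lambda_c$, one has $\vartheta(\lambda')\ge1-\lambda_c/\lambda'$. The size of the largest component in a cube of side $t$, divided by $t^d$, converges in $L^1$ to $\lambda'\vartheta(\lambda')$ \citep[Theorems 3.1 and 5.1]{kupper}.
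\item[(Q2)] Let $A$ be a connected subset of a lattice cube $Q$, and let $A'$ be a component of $Q\setminus A$. The sites of $A'$ adjacent to $A$ form a $*$-connected set \citep{deuschel,timar}.
\end{itemize}

\begin{proof}
Multiply distances by $s_n$, so that links have length at most one. Part a) follows from Chernoff's bound and a covering. The first inequality in d) always holds.

Suppose that $\lambda_n\ge(\ln n)^3$. Partition the domain into equal cubes of diameter between $1/8$ and $1/4$. With overwhelming probability each holds at least $c\lambda_n$ individuals. Two individuals in the same or adjacent cubes then have no common friend with probability at most $(1-g(1/2)^2)^{c\lambda_n-2}$. A union bound gives connectivity and all remaining claims.

Now let $\lambda_n<(\ln n)^3$. It suffices to prove b)--d) for a Poisson sample, since conditioning on its size multiplies failure probabilities by $O(\sqrt n)$. Write this sample as the union of a homogeneous \emph{base} process of intensity $\lambda'$ and an independent \emph{extra} process of intensity at least $c$.

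\paragraph{Good boxes.} Tile space by boxes of side $t$. The \emph{core} of a box is the largest component of the base graph in it. Keep the boxes whose concentric cube of side $3t$ lies in the domain. Such a box is \emph{good} if the $3^d$ cores in that cube are nonempty and are connected to each other by the base graph in the cube.

By the Mecke formula, a cube of side $t$ contains on average at most $(\lambda'\vartheta(\lambda')+o(1))t^d$ base points in components of size at least $\sqrt t$. By (Q1), its second largest component therefore has expected size $o(t^d)$. Apply this to the cube of side $3t$, and apply (Q1) to each core. It follows that a box is good with probability tending to one as $t\to\infty$.

Goodness has a finite range of dependence that does not involve $t$. Fix $t$ large and put $w=\lceil(\ln n)^2\rceil$. The usual counting of $*$-connected sets gives two facts.
\begin{itemize}
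\item[(P1)] With overwhelming probability, every $*$-connected set of bad boxes has fewer than $w$ elements.
\item[(P2)] In a two-dimensional lattice square of side $w+1$, a given corner is joined to lattice distance $w$ by a good path in the square with probability at least $1/2$.
\end{itemize}
For (P2), failure requires a bad $*$-path that cuts off the corner, and such a path with $k$ boxes starts within distance $k$ of it. Here and below, lattice distance is the supremum distance.

Call a box \emph{central} if a good path joins it to lattice distance $w$. On (P1), planar duality gives a good crossing of every square of side $w+1$, so every such square contains a central box.

Take two central boxes within distance $10w$, and a cube $Q$ of kept boxes of side $20w$ that contains all kept boxes within distance $w$ of either. If their good clusters in $Q$ were distinct, (Q2) would give a bad $*$-connected set that separates them in $Q$. By (P1) this set lies in a lattice cube of side $w$. The complement of that cube in $Q$ is connected, because $d\ge2$, and it meets both clusters. This is a contradiction.

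By chaining, central boxes at distance $k$ are joined by a good path of length at most $Cw^d(1+k)$. Their cores thus lie in one component $\G^*$ of the network. By a), each step of the path costs $\lesssim1$ links. Counting disjoint lattice cubes of side $w+1$ gives c) for $\G^*$, since $\lambda_n<(\ln n)^3$.

\paragraph{Long components join $\G^*$.} Add a point at $x$, and let $Q_u$ be the cube of half-side $u$ around it. Reveal the graph in $Q_u$ as $u$ increases. Put $u_k=10kwt$ for $k=1,\dots,w+1$. Let $\sigma_k$ be the first $u\ge u_k$ at which the revealed component of $x$ has a point $v$ on the boundary of $Q_u$. If the component of $x$ leaves $Q_{u_k}$, then $\sigma_k\le u_k+1$, as is seen by following a path until it first leaves that cube.

Discard the at most $4d$ stages $k\le w$ for which a face of the domain is at a distance from $x$ in $[u_k,u_{k+1}]$. At any other stage with $\sigma_k\le u_k+1$, choose a square of kept boxes of side $w+1$ that has a corner within $Ct$ of $v$ and extends outward from the face containing $v$. It can be chosen so that all the associated cubes of side $3t$ lie in $Q_{u_{k+1}}\setminus Q_{\sigma_k}$.

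The points outside $Q_{\sigma_k}$ and their links are still unrevealed. By (P2), with conditional probability at least $1/2$, a path in the square makes its corner central. Given this, with probability at least $c$, the extra process outside $Q_{\sigma_k}$ contains a chain of boundedly many points, with steps of length at most $1/2$, that links $v$ to the core of the corner. Both events are determined by time $u_{k+1}$.

Hence the probability that the component of $x$ reaches distance $\ell$ but is not joined to a central core within $Q_{u_{w+1}}$ is at most $(1-c)^{w-4d}$. By the Mecke formula, with overwhelming probability this happens to no sample point. By a), the connecting paths have length $\lesssim1$, and all components other than $\G^*$ have size $\lesssim1$. Thus $\G^*=\G$, and b)--d) follow. All logarithmic exponents depend only on $d$.

Finally, with probability tending to one, the individuals other than $i$ can be coupled to contain a Poisson process of intensity $\lambda'$. If $X_i$ is farther than $\ell+1$ from the boundary, her component then reaches distance $\ell$ with probability at least $\vartheta(\lambda')-o(1)$. With b), this proves \eqref{e:mass}.
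\end{proof}

\subsection{Theorem \ref{t:main}, part a)}

Put $r=e_n^{-1/(\gamma+d)}$, $\delta=e_n/\lambda_n$ and $N=\lambda_nr^d$. Let $\kappa=1$ for the direct effect and $\kappa=N$ for the indirect effect. The definition of $e_n$ gives
\begin{equation}\label{e:bal}
R_n=\kappa\delta,\qquad n^{-1/2}\le\delta,\qquad(rh)^\alpha\le\delta,\qquad rh\le Ch^{1/2}\le n^{-c}.
\end{equation}

Work on the event of Lemma \ref{l:geo}, where $|\G|\gtrsim n$. Fix $i\in\G$ and $M<m\le2M$. By d), two members of $\G$ within latent distance $\ell rh$ are within graph distance $M/4$. So every member of $\G$ beyond graph distance $m$ from $i$ is beyond latent distance $\ell rh$. Also, $\mathcal C_i^m$ contains all members of $\G$ within $\ell rh$ of an individual at graph distance $\lceil3m/2\rceil$ from $i$. Such an individual exists because $M=o(s_n)$. Using a) and c), we obtain
\begin{gather}
|\mathcal B_i^m|+|\mathcal C_i^m|\lesssim N\lesssim|\mathcal C_i^m|,\qquad|\mathcal C_i^m|\ge M\ge(\ln n)^6,\label{e:size}\\
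\sum_{j\ne i}a_{ij}\lesssim1,\qquad\max_{l\in\mathcal C_i^m}a_{il}\lesssim\delta,\qquad\sum_{j\in\G:\,\dist(i,j)>m}a_{ij}\lesssim N\delta.\label{e:tail}
\end{gather}
The first bound in \eqref{e:tail} also holds for $i\notin\G$. When $\gamma=\infty$, the other two quantities are $O(n^{-b})$ for every $b$.

By Hoeffding's inequality, with overwhelming probability the treated share of each of these comparison groups lies in $[\underline p/2,1-\underline p/2]$. Then $\hat w_{it}^m\le C$, and switching one treatment changes $\hat w_{it}^m$ by at most $C/|\mathcal C_i^m|$.

\paragraph{Variance.} Graph distance and $a_{ij}$ are symmetric in $i$ and $j$. Switching $T_l$ therefore changes $\sum_{i\in\G}Y_iZ_i$ by
\[
\lesssim\ \kappa\Bigl(1+\sum_{i\ne l}a_{il}\Bigr)+\max_m|\{i\in\G:l\in\mathcal A_i^m\}|+\frac\kappa N\max_m|\{i\in\G:l\in\mathcal C_i^m\}|\ \lesssim\ \kappa .
\]
The Efron--Stein inequality gives $\V[\hat\theta\mid\F]\lesssim\kappa^2/n\le(\kappa\delta)^2$.

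\paragraph{Conditional mean.} Fix $i$ and $m$, and drop them from $\mathcal A$, $\mathcal C$ and $\hat w_t$. Write $p_j=p(X_j)$ and $q_j=1-p_j$. Bars denote averages over $\mathcal C$.

First replace $\hat w_t$ by $w_t=\E[\hat w_t\mid\F]$. Condition on $\F$ and on the treatments outside $\mathcal C$. Expand $Y_i$ and $\hat w_t$ in martingale differences over $(T_l)_{l\in\mathcal C}$. The $l$-th difference of $Y_i$ is at most $a_{il}$ in absolute value, and that of $\hat w_t$ has mean absolute value at most $C/|\mathcal C|$. Their covariance is thus $\lesssim\delta$ in absolute value. Since $\mathcal A$ and $\mathcal C$ are disjoint, the replacement changes $\E[Y_iZ_i\mid\F]$ by $\lesssim\kappa\delta$.

Next, with $k=|\mathcal C|$,
\[
w_1=(k+1)\int_0^1\prod_{l\in\mathcal C}(1-p_lu)\,du .
\]
Let $\Delta=\max_{l\in\mathcal C}|p_l-\bar p|\lesssim(rh)^{\min(\alpha,1)}$. The second derivative of $p\mapsto\ln(1-pu)$ lies in $[-Cu^2,0]$, so
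\[
0\le(1-\bar pu)^k-\prod_{l\in\mathcal C}(1-p_lu)\le Cku^2\Delta^2e^{-k\underline pu}.
\]
Integration gives $|w_1-1/\bar p|\le C\Delta^2+C(1-\underline p)^k\lesssim(rh)^\alpha$. The same bound holds for $|w_0-1/\bar q|$.

Finally, $\E[Y_i(T_j/p_j-(1-T_j)/q_j)\mid\F]=\tau_{ij}$, and
\[
\frac{T_j}{\bar p}-\frac{1-T_j}{\bar q}=\frac{T_j}{p_j}-\frac{1-T_j}{q_j}+\zeta_j,\qquad
\zeta_j=(p_j-\bar p)\Bigl(\frac{T_j}{p_j\bar p}+\frac{1-T_j}{q_j\bar q}\Bigr).
\]
For the indirect effect, the omitted $\tau_{ij}$ are controlled by the last bound in \eqref{e:tail}. Restoring the indices, we have shown that
\begin{equation}\label{e:bias}
\Bigl|\E[\hat\theta\mid\F]-\theta-\frac1{|\G|}\sum_{i\in\G}\E\Bigl[Y_i\frac1M\sum_m\sum_{j\in\mathcal A_i^m}\zeta_{ij}^m\Bigm|\F\Bigr]\Bigr|\lesssim\kappa\delta .
\end{equation}
If $\alpha\le1$, then $|\zeta_{ij}^m|\lesssim(rh)^\alpha\le\delta$, and the proof is complete.

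\paragraph{Linearization when $\alpha>1$.} Let $\bar X_i^m$ be the mean position in $\mathcal C_i^m$, and define
\[
D_i=\frac1M\sum_{m=M+1}^{2M}\ \sum_{j\in\mathcal A_i^m}\Bigl(\frac{T_j}{p_i^2}+\frac{1-T_j}{q_i^2}\Bigr)\nabla p(X_i)'(X_j-\bar X_i^m).
\]
A term with empty $\mathcal C_i^m$ is set to zero. Then $D_i=0$ for $i\notin\G$, by Lemma \ref{l:geo} b). Write $F_i=F_i(\{1,\dots,n\})$. Write $D_i^{-B}$ and $F_i^{-B}$ for the same quantities computed after deleting a set $B\not\ni i$. Each $D_i^{-B}$ depends only on individuals within $4Mh$ of $X_i$, and $|D_i^{-B}|\lesssim\kappa rh$.

By Taylor's formula, the factor multiplying $Y_i$ in \eqref{e:bias} differs from $D_i$ by $\lesssim\kappa(rh)^\alpha$. By Assumption \ref{a:sym} c), $\E|(Y_i-F_i)D_i|\lesssim\kappa rh\cdot h^{\alpha-1}\le\kappa(rh)^\alpha$. It remains to prove
\begin{equation}\label{e:goal}
\E|S|\lesssim n\kappa(rh)^\alpha,\qquad S=\sum_{i=1}^nF_iD_i .
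\end{equation}

\begin{lemma}[Stability under deletion]\label{l:stab}
Let $R$ be a random set of labels, independent of $(\F,T)$. Suppose either that $R$ is one uniform label and $\epsilon=1/n$, or that it includes labels independently with probability $\epsilon\in[1/n,n^{-c}]$. Then, for each $i$,
\[
\E\max_{B\subseteq R\setminus\{i\}}|D_i-D_i^{-B}|\lesssim\kappa rh\,\epsilon .
\]
\end{lemma}

\begin{proof}
With overwhelming probability $|R|\le n/\ln n$, and Lemma \ref{l:geo} holds both for the full sample and for the sample without $R$. If $i\notin\G$, all the $D_i^{-B}$ vanish, so let $i\in\G$.

If $\lambda_n\ge(\ln n)^3$, call $j$ \emph{exposed} when $j\in R$. Otherwise call $j$ exposed when some member of $R$ is within $(\ell+1)h$ of $X_j$. Given $(X,W)$, each individual is exposed with probability $\lesssim\epsilon$. An unexposed member of $\G$ belongs to the giant component of the sample without $R$. This follows from connectivity in the first case. In the second, a path from her to distance $\ell h$ survives, and b) applies.

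For each $j$ with $\dist(i,j)\le4M$, fix a shortest path without reference to $R$. Let $E_j$ count its exposed members, so that $\E[E_j\mid X,W]\lesssim M\epsilon$. Suppose that neither endpoint is exposed. A maximal run of $k$ exposed members lies between two unexposed ones at latent distance at most $(k+1)h$. By d), these two are joined by a path of length at most $(\ln n)^K(k+2)$ that avoids $R$. Deleting any $B\subseteq R$ thus increases $\dist(i,j)$ by $\lesssim E_j$.

Consequently, the membership of $j$ in $\mathcal B_i^m$ or $\mathcal C_i^m$ changes for a fraction $\lesssim E_j/M$ of the values of $m$. If an endpoint is exposed, bound this fraction by one. Individuals beyond graph distance $4M$ never enter, because deletion cannot shorten distances. There are $\lesssim N$ others. If $\Delta_m(B)$ denotes the number of membership changes at radius $m$, then
\[
\E\max_{B\subseteq R\setminus\{i\}}\frac1M\sum_m\Delta_m(B)\lesssim N\epsilon .
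\]
The uniform laws on nonempty sets $\mathcal C$ and $\mathcal C'$ are within $|\mathcal C\triangle\mathcal C'|/|\mathcal C|$ in total variation. So $\bar X_i^m$ moves by $\lesssim rh\,\Delta_m(B)/N$, by \eqref{e:size}. For the indirect effect, each change in $\mathcal A_i^m$ contributes a further $\lesssim rh=\kappa rh/N$. The $m$-th term of $D_i$ therefore changes by $\lesssim\kappa rh\,\Delta_m(B)/N$. This bound also holds if the comparison group becomes empty, since then $\Delta_m(B)\gtrsim N$.
\end{proof}

\paragraph{Mean of $S$.} Condition on $X_i=x$ and $T_i$. The other pairs $(X_l,T_l)$ are i.i.d.\ with density $\nu(y,t)=f(y)p(y)^t(1-p(y))^{1-t}$, set to zero outside $\mathcal X$. With new independent uniforms $U_l$, delete
\[
B=\{l\ne i:U_l\le\pi(X_l,T_l)\},\qquad\pi(y,t)=1-\min\Bigl\{1,\frac{\nu(2x-y,t)}{\nu(y,t)}\Bigr\}.
\]
Given $B$, the retained pairs are i.i.d.\ with density proportional to $\min\{\nu(y,t),\nu(2x-y,t)\}$. This law is invariant under reflection through $x$. With treatments and shocks held fixed, reflection preserves all links among the retained individuals. It preserves $F_i^{-B}$ by Assumption \ref{a:sym} a), and it changes the sign of $D_i^{-B}$. Hence
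\[
\E[F_i^{-B}D_i^{-B}]=0 .
\]

It remains to bound the effect of the deletion. Let $b(x)$ be the distance from $x$ to the boundary of $\mathcal X$. Since $f$ and $p$ are Lipschitz,
\[
\pi(y,t)\le C\|y-x\|+\one\{b(x)<\|y-x\|\},
\]
and the set $\{b\le u\}$ has volume at most $Cu$. Assumption \ref{a:sym} b) and the substitution $y=x+hz$ give
\[
\E|F_i-F_i^{-B}|\le\E\sum_{l\in B}a_{il}\le Ch\int_{\|z\|\le\sqrt d/h}a(\|z\|)\|z\|\,dz\lesssim h^{\min(\gamma,1)}\le h^{\alpha-1}.
\]
The event $b(X_i)\le4Mh$ has probability $\lesssim rh$. Outside it, the members of $B$ within $4Mh$ of $X_i$ belong to $R=\{l:U_l\le CMh\}$. Lemma \ref{l:stab} then yields $\E|D_i-D_i^{-B}|\lesssim\kappa(rh)^2$. Altogether,
\[
|\E[F_iD_i]|\lesssim\kappa rh\,(h^{\alpha-1}+rh)\lesssim\kappa(rh)^\alpha .
\]

\paragraph{Variance of $S$.} The blocks $(X_l,V_l,(\eta_{kl})_{k<l},(\varepsilon_{kl})_{k\le l})$ are independent. The sum $S_l=\sum_{i\ne l}F_i^{-\{l\}}D_i^{-\{l\}}$ does not depend on block $l$, and
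\[
|S-S_l|\le|D_l|+\sum_{i\ne l}a_{il}|D_i|+\sum_{i\ne l}|D_i-D_i^{-\{l\}}| .
\]
At most $\lesssim N$ terms of the last sum are nonzero, so $|S-S_l|\lesssim N\kappa rh$. Lemma \ref{l:stab} with one uniform label gives $\sum_l\E|S-S_l|\lesssim n\kappa rh$. Since $N=n(rh)^d$, the Efron--Stein inequality gives
\[
\V[S]\lesssim nN(\kappa rh)^2=n^2\kappa^2(rh)^{2+d}\le n^2\kappa^2(rh)^{2\alpha}.
\]
This proves \eqref{e:goal}, and part a) follows from \eqref{e:bal}. \qed \medskip

When $\gamma=\infty$, the contributions of the last two quantities in \eqref{e:tail} are negligible and $r=1$. The same proof then shows that
\begin{equation}\label{e:smallbias}
\E\bigl|\E[\hat\theta\mid\F]-\theta\bigr|\lesssim\kappa h^\alpha .
\end{equation}

\subsection{Theorem \ref{t:main}, parts b) and c)}

There is one construction for each term of $e_n$. Each partitions $\mathcal X$ into cubic cells of side $\rho$, with $1/\rho$ an integer. Put $k=n\rho^d$. Let $\varphi:\mathcal X\to[0,1]$ have integral bounded below, and write $\varphi_i=\varphi(X_i)$. By \eqref{e:mass}, or by connectivity when $\lambda_n>\sqrt n$, and by the Cauchy--Schwarz inequality over cells,
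\begin{equation}\label{e:pairs}
\E\sum_{i\in\G}\varphi_i\ge cn,\qquad
\E\sum_{\substack{i\ne j\in\G\\ \text{same cell}}}\varphi_i\varphi_j\ge\rho^d(cn)^2-n\ge c'nk .
\end{equation}
The last step needs $k$ to exceed a constant. This is ensured by taking $\rho\in[C_0rh,2C_0rh]$, with $C_0$ large and $r\ge1$ specified below.

\paragraph{Confounding.} If $\lambda_nh^\alpha\le1$, let $r=(\lambda_nh^\alpha)^{-1/(\gamma+d+\alpha)}$ and $\delta=c_0(rh)^\alpha$. Otherwise let $r=1$ and $\delta=c_0/\lambda_n$. Here $c_0$ is a small constant. In both cases
\[
\delta\le c_0\rho^\alpha,\qquad\delta\le n^{-c},\qquad\delta k\le C,\qquad\delta\le Cc_0a_{ij}\ \text{ for $i\ne j$ in the same cell}.
\]
On each cell, let $\varphi$ be a rescaled copy of a fixed smooth bump that vanishes near the boundary of the cell. Give each cell $z$ an independent fair sign $\xi_z$ and an independent uniform $U_z$. These variables index the models and are drawn from a prior. On cell $z$, put $p=1/2+\delta\xi_z\varphi$. Assumption \ref{a:sel} holds for small $c_0$. The posterior mean of $\xi_z$ given $(X,W)$ and $T=t$ is
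\[
m_z(t)=\tanh\Bigl(\sum_{j:X_j\in z}(2t_j-1)\artanh(2\delta\varphi_j)\Bigr).
\]
For $|m|\le1$, let $Q(\cdot\,;m)$ be the quantile function of the density $(1+my/2)/2$ on $[-1,1]$. This law has mean $m/6$, and $0\le\partial Q/\partial m\le1/2$. For $X_i\in z$, consider
\[
\text{Model 0: }\ Y_i(t)=Q(U_z;\xi_z),\qquad\qquad\text{Model 1: }\ Y_i(t)=Q(U_z;m_z(t)).
\]
The density is affine in $m$. Under either prior mixture, given $(X,W,T)$, the cell outcomes are therefore independent with parameters $m_z(T)$. The two mixtures give exactly the same law to $(X,W,T,Y)$.

Model 0 has no treatment effects and belongs to $\mathcal P_n$, with $F_i(A)=Y_i$. In Model 1, a treatment changes only outcomes in its own cell, by at most $C\delta$, so Assumption \ref{a:dec} holds. If $\alpha>1$, take $F_i(A)=Q(U_z;0)$, which is a function of $X_i$ alone. For fixed $(\xi,U)$ and given $X$, each summand in $m_z(T)$ has mean and variance $O(\delta^2)$. Thus
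\[
\E|Y_i-F_i|\le C(\delta\sqrt k+\delta^2k),
\]
and Assumption \ref{a:sym} follows once $\delta^2k\le Cc_0^2h^{2\alpha-2}$. If $\lambda_nh^\alpha>1$, then $\delta^2k\le Cc_0^2/\lambda_n\le Cc_0^2h^\alpha$, which suffices. Otherwise, $\gamma\ge\alpha(\alpha-1)$ and $\alpha\le2$ imply $(2\alpha+d)/(\gamma+d+\alpha)\le2/\alpha$, so that
\[
\delta^2k\le Cc_0^2\lambda_nh^{2\alpha}r^{2\alpha+d}\le Cc_0^2\lambda_n^{1-2/\alpha}h^{2\alpha-2}\le Cc_0^2h^{2\alpha-2}.
\]

In Model 1 every $\tau_{ij}$ is nonnegative. With overwhelming probability all cells have at most $k(\ln n)^2$ members. The argument of the hyperbolic tangent then has conditional mean and variance $o(1)$. So, for $i$ and $j$ in the same cell, including $i=j$, the average of $\tau_{ij}$ over $U_z$ is at least $c\delta\varphi_j$. Let $\E_0$ and $\E_1$ denote the mixture expectations. By \eqref{e:pairs},
\[
\E_1\ADE(\G)\ge c\delta,\qquad\E_1\AIE(\G)\ge c\delta k .
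\]
Any integrable estimator has $\E_0\tilde\theta=\E_1\tilde\theta$, and hence
\begin{equation}\label{e:two}
\E_0|\tilde\theta-\theta|+\E_1|\tilde\theta-\theta|\ge\E_1\theta .
\end{equation}
If $\lambda_nh^\alpha>1$, then $\delta k\ge c$, which proves part c). Otherwise $\delta$ and $\delta k$ have the orders of the two rates $R_n$ computed from the second term of $e_n$.

\paragraph{Sampling noise.} Now let $p\equiv1/2$, $r=(\lambda_n/\sqrt n)^{-1/(\gamma+d)}$ and $\delta=c_0n^{-1/2}$, so that $k\le C\sqrt n$. The function $\psi(u)=\prod_{l=1}^d(1-|u_l|)_+$ is even and positive definite. As a prior, draw a continuous centered Gaussian field $G$ with covariance $\psi((x-y)/\rho)$. With $\Psi_{ij}=\psi((X_i-X_j)/\rho)$, define Model $b\in\{0,1\}$ by
\[
Y_i(t)=\tanh\Bigl(G(X_i)+b\,\delta\sum_{j=1}^n\Psi_{ij}(2t_j-1)\Bigr).
\]
For small $c_0$ we have $2\delta\Psi_{ij}\le a_{ij}$. Both models are then in $\mathcal P_n$ for every $G$, with $F_i(A)$ obtained by restricting the sum to $A$.

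Given $(X,W,T)$, the arguments of the hyperbolic tangent are Gaussian with covariance $\Psi$ and mean $b\delta\Psi\sigma$, where $\sigma_j=2T_j-1$. The Kullback--Leibler divergence between the mixtures is $\delta^2\E[\sigma'\Psi\sigma]/2=c_0^2/2$. By Pinsker's inequality, their total variation distance is at most $c_0/2$.

In Model 1, $0\le\tau_{ij}\le2\delta\Psi_{ij}$. With overwhelming probability $\delta^2\sum_j\Psi_{ij}^2\le1$ for all $i$, and then the average of $\tau_{ij}$ over $G$ is at least $c\delta\Psi_{ij}$. Put $\Theta=|\G|\theta/n\le\theta$, and let $\kappa$ be $1$ or $k$ according to the effect. Apply \eqref{e:pairs} with $\varphi\equiv1$ to cells of side $\rho/2$, within which $\Psi_{ij}\ge2^{-d}$. This gives $\E_1\Theta\ge c_1\delta\kappa$. The upper bound on $\tau_{ij}$ gives $\E_1\Theta^2\le C\delta^2\kappa^2$.

By the Paley--Zygmund inequality, $\Prob_1[\theta\ge c_1\delta\kappa/2]\ge c_2$, where $c_2$ does not depend on $c_0$. Take $c_0\le c_2$. Since $\theta=0$ in Model 0, every estimator errs by at least $c_1\delta\kappa/4$ with probability at least $c_2/4$ under one of the mixtures. The quantity $\delta\kappa$ has the order of $R_n$ computed from the first term of $e_n$. This completes part b). \qed

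\subsection{Theorem \ref{t:ci}}

\begin{proof}
By \eqref{e:smallbias} and $\alpha>d/2$, $\E[\hat\theta\mid\F]-\theta=O_p(n^{-1/2-c})$, uniformly over $\mathcal P_n$. Condition on $\F$, on the event of Lemma \ref{l:geo}. In $Y_i$, set the treatments beyond latent distance $\ell h$ to zero. This changes $Y_i$ by $O(n^{-b})$ for every $b$.

After this change, $Y_iZ_i$ depends only on treatments within $4Mh$ of $X_i$. Since $M\lesssim1$ and $\lambda_n$ is bounded, we have $|Y_iZ_i|\lesssim1$, and these variables have a dependency graph of degree $\lesssim1$. By Lemma \ref{l:geo} d), dependent pairs in $\G$ are within a graph distance $k\lesssim1$.

For at most $n$ summands bounded by $B$, with a dependency graph of degree $D$ and total variance $s^2$, the Kolmogorov distance of the standardized sum from $N(0,1)$ is at most $C(nD^2B^3/s^3)^{1/2}$ \citep{baldi}. This tends to zero uniformly on $\{\sigma_n^2\ge1/(n\ln n)\}$, which proves the last claim.

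The matrix $\Omega$ is an average of Gram matrices of unit vectors. It is thus positive semidefinite with entries in $[0,1]$, and each row has $\lesssim1$ nonzero entries. Hence $0\le\hat V\lesssim1/n$. If $\dist(i,j)\le k<u$, the $u$-th term of $\Omega_{ij}$ is at least $|\mathcal N_{u-k}(i)|/|\mathcal N_{u+k}(i)|$. Using $1-x\le\ln(1/x)$ and telescoping,
\[
1-\Omega_{ij}\le\frac{k+2k\ln n}J .
\]

Replacing $\hat\theta$ by $\E[\hat\theta\mid\F]$ in $\hat V$ changes it by $o_p(1/n)$. The resulting statistic has conditional standard deviation $\lesssim n^{-3/2}$, by local dependence. Its conditional mean is a nonnegative quadratic form in the centered means plus
\[
\frac1{|\G|^2}\sum_{i,j\in\G}\Omega_{ij}\operatorname{Cov}(Y_iZ_i,Y_jZ_j\mid\F)=\sigma_n^2+o(1/n),
\]
where the equality holds for large $K'$. Thus $\hat V+1/n\ge\max(\sigma_n^2,1/n)$ with probability tending to one. Coverage follows from the normal approximation on $\{\sigma_n^2\ge1/(n\ln n)\}$, and from Chebyshev's inequality on its complement.
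\end{proof}

\subsection{Theorem \ref{t:fin} and Corollary \ref{c:iff}}

\begin{proof}[Proof of Theorem \ref{t:fin}]
Give each individual two independent uniform shocks. In each component isomorphic to $H$, call the member with the smallest first shock \emph{focal}. The \emph{type} $\omega_i(t)$ of a focal individual is the isomorphism class of her component, rooted at her and marked by the treatments $t$. There are finitely many types. Put
\[
m_n(\omega)=\E[p(X_i)\mid i\text{ focal},\ \omega_i(T)=\omega].
\]
Nonfocal outcomes are zero. A focal outcome is $c_0$ if the second shock is below $\pi_i$, and $-c_0$ otherwise. For a small $b>0$, the thresholds are
\[
\text{Model 0: }\ \pi_i=\frac{1+b\,p(X_i)}2,\qquad\qquad\text{Model 1: }\ \pi_i=\frac{1+b\,m_n(\omega_i(t))}2 .
\]
Switching or deleting $j$ can change $Y_i$ only if $\|X_i-X_j\|\le|H|h$, where $|H|$ is the number of vertices. Positions other than $X_i$ enter only through links. Both models are therefore in $\mathcal P_n$ for small $c_0$, with $F_i(A)$ given by the same rule applied to $A$. Model 0 satisfies a).

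Consider the sum of a bounded function of $X_i$ over the focal individuals of type $\omega$. Deleting one individual changes it by at most a constant times one plus her degree. Its variance is $O(n)$ by the Efron--Stein inequality. Near an interior point $x$, the rescaled network converges to the random connection model of intensity $\lambda f(x)$, and $p$ is asymptotically constant. So the number $N_\omega$ of focal individuals of each type is at least $cn$ with probability tending to one. If $\omega$ has $k$ treated members, the same convergence gives
\[
m_n(\omega)\to\frac{\int p^{k+1}(1-p)^{|H|-k}\chi}{\int p^k(1-p)^{|H|-k}\chi},
\]
where the function $\chi>0$ depends only on the unmarked rooted graph. Raising $k$ tilts the weights by $p/(1-p)$. Since $p$ is not constant, the limit is strictly increasing in $k$.

For large $n$, all effects in Model 1 are thus nonnegative. The effect on a focal individual of each other member of her component has a mean, over her second shock, that is bounded away from zero. The law of large numbers gives b).

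For c), let $\mathcal O$ consist of $W$, $T$ and the focal set. It has the same law in both models. Both models are invariant under relabeling. Given $\mathcal O$ and the numbers $S_\omega$ of positive outcomes of each type, the positive outcomes are therefore placed uniformly within types. It suffices to compare the conditional laws of $(S_\omega)$.

In Model 1 these are independent binomials. In Model 0, given $X$ as well, they are independent sums of independent Bernoulli variables. A sum of $N$ such variables, with means $\pi_i$ averaging $\bar\pi$, is within
\[
\frac{\sum_i(\pi_i-\bar\pi)^2}{(N+1)\bar\pi(1-\bar\pi)}
\]
of the binomial law $(N,\bar\pi)$ in total variation \citep{ehm}. Here this is at most $Cb^2$. The conditional means of $S_\omega$ in the two models differ by $(b/2)\sum_i(p(X_i)-m_n(\omega))$, with the sum over focal individuals of type $\omega$. That sum has mean zero and variance $O(n)$. Pinsker's inequality for the two binomials, together with $N_\omega\ge cn$, bounds the overall distance by $Cb+o(1)$. Take $b$ small.
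\end{proof}

\begin{proof}[Proof of Corollary \ref{c:iff}]
Suppose that $\lambda_n\to\infty$ and $\lambda_n=o(n^{\alpha/(\alpha+d)})$. Then $e_n\to0$. By \eqref{e:mass} and (Q1), $\Prob[i\notin\G]\to0$. Moreover,
\[
\Bigl|\AIE(\{1,\dots,n\})-\frac{|\G|}n\AIE(\G)\Bigr|\le\frac2n\sum_{i\notin\G}\sum_{j\ne i}a_{ij}.
\]
Since $\E(\sum_{j\ne i}a_{ij})^2\le C$, the right side tends to zero in mean. By Theorem \ref{t:main} a), the risk of $|\G|\hat\theta/n$ vanishes uniformly.

If $\lambda_n\not\to\infty$, apply Theorem \ref{t:fin} along a convergent subsequence, with $H$ a single edge. If $\lambda_n\ge cn^{\alpha/(\alpha+d)}$ along a subsequence, the network is connected there with overwhelming probability. Parts b) and c) of Theorem \ref{t:main} then keep the risk away from zero.
\end{proof}

\subsection{Theorem \ref{t:floor}}

\begin{proof}
Partition $\mathcal X$ into equal cubes of side between $h$ and $2h$. For a small constant $\pi>0$, call the first $\lfloor\pi n\rfloor$ individuals candidates. A candidate is \emph{hidden} if no other candidate's cube is within distance $2h$ of her own. Hidden individuals are never linked, and no one has two hidden friends.

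Let $\mathcal R$ be generated by $W$, everyone's cube, and the positions of the individuals who are not hidden. The likelihood of $W$ factors over the hidden individuals, so their positions are independent given $\mathcal R$. For hidden $j$, let $P_j(t)$ be the quantile of the law of $p(X_j)$ given $\mathcal R$ and $T_j=t$, evaluated at a new uniform shock that is common to $t=0,1$. If $i$ is the hidden individual $j$ or a friend of $j$, set
\[
\text{Model 0: }\ Y_i(t)=c_0\,p(X_j),\qquad\qquad\text{Model 1: }\ Y_i(t)=c_0P_j(t_j).
\]
All other outcomes are $c_0p(X_i)$. In both models every potential outcome of $i$ is within $Cc_0h$ of $F_i(A)=c_0p(X_i)$. Both are therefore in the stated class for small $c_0$. By construction, they give the same law to $(W,T,Y)$.

Model 0 has no effects. In Model 1, the likelihood ratio $p/(1-p)$ is increasing in $p$, so $P_j(1)\ge P_j(0)$. With $\bar p_j=\E[p(X_j)\mid\mathcal R]$, Bayes' rule gives
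\[
\E[P_j(1)-P_j(0)\mid\mathcal R]=\frac{\V[p(X_j)\mid\mathcal R]}{\bar p_j(1-\bar p_j)}\ge\V[X_{j1}\mid\mathcal R].
\]

To bound this variance, condition first on the cubes and on the positions that are not hidden. Then $X_j$ has density at most $Ch^{-d}$ on her cube. Her set of friends has at most $2^{K_j}$ possible values, where $K_j$ counts the individuals within $h$ of her cube. Let $\beta_j$ be the conditional probability of the realized set. Given $\mathcal R$, the density of $X_j$ is at most $Ch^{-d}/\beta_j$. That of $X_{j1}$ is thus at most $C/(h\beta_j)$, and $\V[X_{j1}\mid\mathcal R]\ge ch^2\beta_j^2$.

Since $\lambda_n$ is bounded, $\E K_j\le C$, and a candidate fails to be hidden with probability at most $C\pi$. By \eqref{e:mass}, for a candidate $j$ and any constants $k$ and $\beta$,
\[
\Prob[j\text{ hidden},\ j\in\G,\ \beta_j\ge\beta]\ge\vartheta(\lambda')-o(1)-C\pi-C/k-2^k\beta .
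\]
Choose $\pi$ small, $k$ large and then $\beta$ small, so that the right side is bounded away from zero. Every hidden member of $\G$ has a friend in $\G$, and so contributes to both effects. Hence $\E_1\theta\ge ch^2$, and \eqref{e:two} completes the proof, because $h^2\ge cn^{-2/d}$.
\end{proof}

\section*{Appendix B: Further results}

\subsection*{Social interactions}

Suppose that $\lambda_n$ is bounded. Let $\overline W$ be the row-normalized adjacency matrix, with zero rows for isolated individuals. Let the outcomes solve
\[
Y_i(t)=\phi\bigl(X_i,\ t_i,\ (\overline Wt)_i,\ (\overline WY(t))_i,\ \varepsilon_{ii}\bigr).
\]
The unknown function $\phi$ takes values in $[-1,1]$. It is uniformly Lipschitz in its first argument and has Lipschitz constant $\beta\in(0,1)$ in its fourth. The system is a contraction and has a unique solution. After rescaling, it includes the linear-in-means model with bounded shocks. \medskip

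Switching $t_j$ or deleting $j$ alters only the equations of $j$ and her friends. For $k\ge2$, the largest change in an outcome at graph distance at least $k$ from $j$ is thus at most $\beta$ times the largest change at distance at least $k-1$. It follows that $Y_i$ changes by at most
\[
2\beta^{\dist(i,j)-1}\le2\beta^{s_n\|X_i-X_j\|-1}.
\]
This gives Assumption \ref{a:dec} with $\gamma=\infty$ and $L$ large. \medskip

Let $F_i(A)$ be the outcome of $i$ in the network on $A$, at the realized treatments, when the first argument of every equation is set to $X_i$. It depends on other positions only through links, and it obeys the same deletion bound. An individual $k$ steps from $i$ is within $kh$ of her, so iterating the contraction gives
\[
|Y_i-F_i(\{1,\dots,n\})|\le C\sum_{k\ge1}\beta^kkh\le Ch .
\]
Assumption \ref{a:sym} therefore holds for every $\alpha\le2$. In a supercritical network, and under Assumption \ref{a:sel} with $\alpha=2$, the estimator \eqref{e:est} recovers both effects on the giant component at the rate $n^{-1/2}+n^{-2/d}$, up to logarithms, without estimating $\phi$.

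\end{document}
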